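\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\def\proof{{\noindent\bf Proof.}\quad}
\def\qed{\hfill$\Box$\par\medskip}
\def\tr{\mathrm{tr}}
\def\var{\mathrm{var}}
\def\diag{\mathrm{diag}}
\def\KL{\mathrm{KL}}
\def\op{\mathrm{op}}
\def\cP{\mathcal{P}_0}
\def\cG{\mathcal{G}}
\def\cd{\overset{\mathcal{L}}{\longrightarrow}}

\title{\bf High Dimensional Rank Tests for Sphericity\\ without Distributional Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
High dimensional sphericity tests are usually calibrated under an elliptical model or a factor model. We remove the model. The null hypothesis is that the multivariate Kendall's tau matrix of the i.i.d.\ observations is proportional to the identity. It contains all spherical laws and all laws with i.i.d.\ coordinates, and imposes no moment or symmetry condition. We first give a test that has level $\alpha$ under this whole hypothesis for every sample size $n\ge4$ and dimension $p$. It has the Gaussian detection rate against atomless laws for which a fourth moment of the pairwise signs is bounded. We then find the best possible power. Let $n,p\to\infty$ with $p/n\to\gamma\in[0,\infty]$, and consider normal alternatives whose trace-$p$ shape matrix satisfies $n\,\tr(\Lambda-I_p)^2/(2p)\ge\mu$. For $\mu$ above an explicit threshold smaller than $\log(1/\alpha)$, the maximin power among all tests valid under the whole hypothesis tends to $\Phi\{\mu-t_\alpha(\gamma)\}$, with $t_\alpha(\gamma)$ explicit. A recalibrated Kendall's tau test attains this limit. At the 5\% level, $t_\alpha(\gamma)$ is the usual $1.645$ when $\gamma\le0.153$, so that dropping the model costs nothing, and it is $2.334$ when $\gamma=\infty$.

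\vspace{0.2cm}\noindent{\bf Key words}: Assumption-free inference; Kendall's tau matrix; Large $p$, small $n$; Maximin power; Spatial sign; Sphericity test.
\end{abstract}

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are independent draws from a distribution $P$ on $\mathbb R^p$, $p\ge2$. Put $U(x)=x/\|x\|$, with $U(0)=0$, and $U_{ij}=U(X_i-X_j)$. The multivariate Kendall's tau matrix $\Xi(P)=E(U_{12}U_{12}^T)$ exists for every $P$. This paper studies the hypothesis
\begin{align}\label{null}
H_0:\ P\in\cP=\{P:\ \Xi(P)\preceq p^{-1}I_p\}.
\end{align}
Since $\tr\,\Xi(P)=\Pr(X_1\ne X_2)$, the class $\cP$ contains every $P$ with $\Xi(P)\propto I_p$. A law without atoms belongs to it exactly when $\Xi(P)=p^{-1}I_p$.

Hypothesis (\ref{null}) is sphericity with the model taken away. By symmetry it holds for all spherical laws, and for $\theta+\sigma OZ$ whenever $O$ is orthogonal and $Z$ has i.i.d.\ coordinates, however skewed or heavy tailed. Every $X$ with a density has a unique shape matrix $\Lambda$ of trace $p$ such that the law of $\Lambda^{-1/2}X$ is in $\cP$ (Tyler 1987; D\"umbgen 1998). This is the usual shape matrix in both of those models, and (\ref{null}) says that it equals $I_p$.

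Earlier high dimensional tests fall into two groups. The first descends from John (1971) and uses the sample covariance matrix. Ledoit and Wolf (2002) treated normal data, Wang and Yao (2013) independent components, and Chen, Zhang and Zhong (2010) the factor model of Bai and Saranadasa (1996). For normal data, Cai and Ma (2013) found the minimax rate in Frobenius norm. Hansen, Ploberger and Tong (2026) found the power envelope against dense normal alternatives when $p/n$ has a finite positive limit.

The second group assumes ellipticity. For fixed $p$ it includes the sign and rank tests of Hallin and Paindaveine (2006) and Sirki\"a et al.\ (2009). For growing $p$, see Zou et al.\ (2014), Paindaveine and Verdebout (2016), Hu et al.\ (2019) and the survey of Feng (2026). Our starting point is Feng (2015), who used pairwise differences to obtain Spearman and Kendall statistics that need no estimate of location and no bound on $p$. His simulations suggested that they also work for factor models. He noted that the two groups of tests are hard to compare in theory, because they rest on different models.

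This raises the question whether a model is needed at all. For the covariance matrix it is. Any $P$ with finite variance can be given a spherical covariance matrix by adding a remote component of arbitrarily small weight. So a test of $\mathrm{cov}(X)\propto I_p$ that is valid for all such laws has power at most $\alpha$, as in Bahadur and Savage (1956).

We show that for (\ref{null}) no model is needed, and we compute the cost of doing without one. Theorem 1 gives a test that is valid over $\cP$ in finite samples, with a nonasymptotic power bound for atomless alternatives. Theorem 2 gives a calibration of the Kendall statistic that is valid uniformly over $\cP$ as $n,p\to\infty$. Theorem 3 finds its power under elliptical laws and under factor models with all moments. Theorem 4 is the main result. Once the signal passes an explicit threshold, this test is asymptotically maximin against normal alternatives among all tests valid over $\cP$, for every limit of $p/n$.

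The reason is that $\Xi$ is an average of positive semidefinite matrices of trace at most one. A part of the population with mass $c/n$ is missed by the sample with probability about $e^{-c}$. Removing it raises the eigenvalues of $\Xi$ by a factor of at most about $1+2c/n$, which moves the statistic by a bounded and computable amount. It turns out that one such hidden component is the only obstruction that matters.

Several ingredients have precedents. It is known that a one-sided bound on the support avoids the Bahadur--Savage obstruction for a scalar mean; see Zhu and Duchi (2026). Our first test uses a cross $U$-statistic, which Kim and Ramdas (2024) studied asymptotically under Lyapunov conditions, and a truncation familiar from self-normalized sums (Shao 1997). A data-driven check on the normal approximation of a $U$-statistic appears in LeMinh (2026). Adding a test of vanishing level follows Fan, Liao and Yao (2015). We know of no earlier sphericity test with nontrivial high dimensional power that is valid over $\cP$, and of no earlier power bound for this hypothesis.

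\section{Model-free rank tests}

Throughout, $0<\alpha<1$, $z_a=\Phi^{-1}(1-a)$ and $N=\min(n,p)$. A test is a function of the sample with values in $[0,1]$.

\subsection{A test with finite-sample level}

Let $q=\lfloor n/4\rfloor$, $V_i=U_{2i-1,2i}$ and
\[
\xi_j=\frac pq\sum_{i=1}^q(V_i^TV_{q+j})^2-1,\qquad j=1,\ldots,q .
\]
With $x=\log(3/\alpha)$, let $\phi^S_\alpha$ be the test that rejects when
\[
\sum_j\xi_j>8x+8\Big(x\sum_j\xi_j^2\Big)^{1/2}.
\]
For $P$ without atoms define
\[
\Delta=p\,\tr(\Xi^2)-1=p\|\Xi-p^{-1}I_p\|_F^2,\qquad v=p^2E(U_{12}^TU_{34})^4 .
\]

\begin{thm}
Let $n\ge4$ and $p\ge2$.
\begin{itemize}
\item[(i)] $E_P\phi^S_\alpha\le\alpha$ for every $P\in\cP$.
\item[(ii)] There is a universal constant $C$ such that every $P\notin\cP$ without atoms satisfies
\[
1-E_P\phi^S_\alpha\le C\log(3/\alpha)\frac{\sqrt v}{n\Delta}.
\]
\end{itemize}
\end{thm}

When $v$ is bounded the test is consistent as soon as $n\Delta\to\infty$, which is the optimal rate for normal data. Sample splitting loses a constant factor, which we recover next.

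\subsection{A recalibrated Kendall's tau test}

Let $L=n^{1/10}$ and $\eta=N^{-1/20}$; fixed multiples of these would serve equally well. Define
\[
H(x_1,x_2;x_3,x_4)=\min\big[p\{U(x_1-x_2)^TU(x_3-x_4)\}^2,\,L\big]-1 .
\]
Let $M$ be the symmetric $n\times n$ matrix with zero diagonal whose entry $M_{ik}$ is the average of $H(X_i,X_j;X_k,X_l)$ over all $j,l$ such that $i,j,k,l$ are distinct. Put
\[
T=\frac1{2(n-1)}\sum_{i,k}M_{ik},\qquad \hat s^2=\frac{8\,\tr(M^2)}{n(n-1)} .
\]
Without the truncation at $L$, $T$ would be $n\tilde Q_K/2$, where $\tilde Q_K$ is the Kendall statistic of Feng (2015). We use $T$ only on the event
\[
\mathcal E=\Big\{\hat s\ge\tfrac12,\quad \max_i\Big|\sum_kM_{ik}\Big|\le(n-1)\eta,\quad \tr(M^4)\le\eta n^4\Big\}.
\]

Let $\psi(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^2$. For $c\ge0$ set
\[
g_\gamma(c)=\frac{\psi(2\gamma c)}{2\gamma}\quad(0<\gamma<\infty),\qquad g_0(c)=0,\qquad g_\infty(c)=c .
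\]
As we shall see, this is the largest shift of $T$ that a hidden mass $c/n$ can cause when $p/n\to\gamma$. We have $c-1/(8\gamma)\le g_\gamma(c)\le\min(c,2\gamma c^2)$, so $g$ is continuous on $[0,\infty]\times[0,\infty)$. The critical value is
\begin{align}\label{crit}
t_\alpha(\gamma,s)=\max_{0\le c<\log(1/\alpha)}\{g_\gamma(c)+s\,z_{\alpha e^c}\},
\end{align}
which is continuous on $[0,\infty]\times(0,\infty)$. The proposed test is
\[
\phi_\alpha=\max\Big[\mathbf 1\{\mathcal E,\ T>t_\alpha(p/n,\hat s)\},\ \phi^S_{1/N}\Big].
\]

\begin{thm}
As $n,p\to\infty$, with no relation between them,
$\limsup\,\sup_{P\in\cP}E_P\phi_\alpha\le\alpha$.
\end{thm}

For the power we consider the two standard models. In both, $X=\theta+R\,\Gamma Z$ with $\Gamma\ne0$.
\begin{itemize}
\item[(E)] $\Gamma$ is $p\times p$ and $Z$ is uniform on the sphere of radius $\sqrt p$. The radius $R>0$ is independent of $Z$, and its law is arbitrary and may depend on $n$ and $p$.
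\item[(F)] $R=1$ and $\Gamma$ is $p\times m$. The coordinates of $Z$ are i.i.d.\ from a fixed continuous law with mean 0, variance 1 and all moments finite. Either $m=p$ or $n=o(p^2)$.
\end{itemize}
Write
\[
\Lambda=\frac{p\,\Gamma\Gamma^T}{\tr(\Gamma\Gamma^T)},\qquad D=\Lambda-I_p,\qquad \mu_n=\frac{n\,\tr(D^2)}{2p},
\]
and let $\kappa_n=4E\{w(R_1)^2\}$, where $w(R_1)=E\{R_1^2/(R_1^2+R_2^2)\mid R_1\}$.

\begin{thm}
Assume (E) or (F), and let $n,p\to\infty$ with $p/n\to\gamma\in[0,\infty]$. Then $1\le\kappa_n\le4/3$, and the following hold.
\begin{itemize}
\item[(i)] If $\mu_n\to\mu<\infty$ and $\kappa_n\to\kappa$, then $T\cd N(\mu,\kappa^2)$ and
\[
E\phi_\alpha\to\Phi\Big\{\frac{\mu-t_\alpha(\gamma,\kappa)}{\kappa}\Big\}.
\]
\item[(ii)] If $\mu_n\to\infty$, and in case (F) also $\tr(D^2)=O(p)$, then $E\phi_\alpha\to1$.
\end{itemize}
\end{thm}

For normal data and in (F) we have $\kappa=1$. The proof also shows that $T-n\tilde Q_K/2\to0$ in probability in case (i). Hence the null variance in Theorem 3 of the preprint Feng (2015) must be multiplied by $\kappa^2$. This factor exceeds one when $R$ has a nondegenerate positive limit law, as it does for the multivariate $t$.

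\subsection{The best possible power}

Let $\cG(\mu)$ be the set of nonsingular normal laws on $\mathbb R^p$ with $\mu_n\ge\mu$, and let
\[
\beta_{n,p}(\mu)=\sup\Big\{\inf_{P\in\cG(\mu)}E_P\phi:\ \sup_{P\in\cP}E_P\phi\le\alpha\Big\}
\]
be the maximin power among all model-free tests. Write $t_\alpha(\gamma)=t_\alpha(\gamma,1)$, and let $c^*$ be the smallest maximizer in (\ref{crit}) for $s=1$. Note that $g_\gamma(c^*)<\log(1/\alpha)$.

\begin{thm}
Let $n,p\to\infty$ with $p/n\to\gamma\in[0,\infty]$. For every $\mu>0$ with $\mu\ge g_\gamma(c^*)$,
\[
\beta_{n,p}(\mu)\to\Phi\{\mu-t_\alpha(\gamma)\},
\]
and $\inf_{P\in\cG(\mu)}E_P\phi_\alpha$ has the same limit. The limit of $\beta_{n,p}(\mu)$ is unchanged if the level is required only at those members of $\cP$ that are mixtures of two centered normal laws. If the level is required only at spherical normal laws, the limit is $\Phi(\mu-z_\alpha)$ for every $\mu>0$.
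\end{thm}

Thus $t_\alpha(\gamma)-z_\alpha$ is the exact cost of dropping the model. Guarding against two-component normal mixtures already incurs all of it.

Let $z_*\approx0.3026$ solve $\Phi'(z_*)=1-\Phi(z_*)$, and put $\alpha_*=1-\Phi(z_*)\approx0.3811$.

\begin{coro}
Let $n,p\to\infty$ with $p/n\to\gamma$, and let $\mu>0$.
\begin{itemize}
\item[(i)] The number $\gamma_\alpha=\inf_{0<c<\log(1/\alpha)}(z_\alpha-z_{\alpha e^c})/(2c^2)$ is positive. If $\gamma\le\gamma_\alpha$, then $\beta_{n,p}(\mu)\to\Phi(\mu-z_\alpha)$.
\item[(ii)] If $\gamma=\infty$ and $\alpha\le\alpha_*$, then
\[
\beta_{n,p}(\mu)\to
\begin{cases}
\alpha e^{\mu},&\mu\le\log(\alpha_*/\alpha),\\
\Phi\{\mu-z_*-\log(\alpha_*/\alpha)\},&\mu\ge\log(\alpha_*/\alpha).
\end{cases}
\]
The limit is the same if $\cG(\mu)$ is restricted to laws with $\|D\|_{\op}\le\epsilon$, for any fixed $\epsilon>0$.
\end{itemize}
\end{coro}

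By (ii), when $p\gg n$ the cost is paid even against alternatives whose eigenvalues are all nearly equal.

\section{Numerical values}

Table 1 evaluates the limit formulas at $\alpha=0.05$; no simulation is involved. The last row gives the value of $\mu$ needed for power $0.8$, relative to the value needed when normality is assumed.

\begin{table}[ht]
\centering
\caption{Optimal model-free critical values at the 5\% level}
\vspace{0.1cm}
\begin{tabular}{lccccc}\hline\hline
$\gamma$&$\le0.153$&$0.2$&$0.25$&$1$&$\infty$\\\hline
$t_{0.05}(\gamma)$&1.645&2.223&2.333&2.333&2.334\\
relative signal&1.00&1.23&1.28&1.28&1.28\\\hline\hline
\end{tabular}
\end{table}

Here $\gamma_{0.05}\approx0.1537$, and the cost appears quickly beyond this point. It is largest at $\gamma=\infty$, where $t_\alpha(\infty)\approx\log(1/\alpha)-0.662$ for $\alpha\le\alpha_*$. As $\mu_n$ is proportional to $n$, at this level and power the loss is at most that of about 28\% more observations.

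\section{Discussion}

Pairwise signs turn sphericity into a hypothesis that can be tested with no model, at a cost that can be computed exactly. The results have three limitations. First, Theorem 2 is uniform but gives no rate, and we have not tuned $L$, $\eta$ or the constants of $\phi^S_\alpha$ for small samples. Second, optimality is proved against normal alternatives, and is not claimed when $\kappa>1$. Third, for finite $\gamma$ we have not determined the maximin power when $0<\mu<g_\gamma(c^*)$.

\section{Appendix}

\noindent{\bf Appendix A: Auxiliary lemmas}
\medskip

Write $h=p(U_{12}^TU_{34})^2$, and $\|\cdot\|_K$ for the $L^K$ norm of a random variable. If $P$ has no atoms, then $h-1=p\langle V_1V_1^T-I_p/p,\ V_2V_2^T-I_p/p\rangle$ is a positive semidefinite kernel. Its operator norm is
\[
\omega=p\sup\{E(V_1^TBV_1)^2:\ B=B^T,\ \tr B=0,\ \|B\|_F=1\}.
\]
Since $E(h-1\mid V_1)=pV_1^T(\Xi-I_p/p)V_1$ and $Eh=1+\Delta\ge1$,
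\begin{align}\label{omega}
\omega^2\le E(h-1)^2\le v,\qquad E\{E(h-1\mid V_1)\}^2\le\omega\Delta .
\end{align}

\begin{lemma}
Let $\xi_1,\ldots,\xi_q$ be i.i.d.\ with $\xi_j\ge-1$ and $E\xi_j\le0$. For $x>0$,
\[
\Pr\Big\{\sum\xi_j>8x+8\big(x\textstyle\sum\xi_j^2\big)^{1/2}\Big\}\le3e^{-x}.
\]
\end{lemma}
\proof Put $\ell=8x$. Let $b$ be the smallest number in $[1,\infty)$ with $qE\min(\xi_1^2/b^2,1)\le\ell$, so that equality holds if $b>1$. The variables $y_j=\min(\xi_j/b,1)$ lie in $[-1,1]$, with $Ey_j\le0$ and $\sum Ey_j^2\le\ell$. Chernoff bounds give
\[
\Pr\Big(\sum y_j>\ell\Big)\le e^{-\ell/4},\qquad \Pr(\#\{j:\xi_j>b\}>2\ell)\le e^{-\ell/3},
\]
and, if $b>1$, $\Pr(\sum y_j^2<\ell/2)\le e^{-\ell/8}$. Outside these events $b\le\max\{1,(2/\ell)^{1/2}\|\xi\|\}$, where $\|\xi\|^2=\sum\xi_j^2$. By the Cauchy--Schwarz inequality,
\[
\sum\xi_j\le b\sum y_j+\sum_{\xi_j>b}\xi_j\le b\ell+(2\ell)^{1/2}\|\xi\|\le\ell+2(2\ell)^{1/2}\|\xi\| .
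\]
This is the stated bound.\qed

For an arbitrary $P$ define
\[
k(x,y)=EH(x,X_1;y,X_2),\quad r(x,y)=EH(x,y;X_1,X_2),\quad a(x)=Ek(x,X_1)=Er(x,X_1).
\]
Let $\mathsf K$ be the integral operator on $L^2(P)$ with kernel $k$, and put
\[
\bar T=ET=\tfrac n2Ea,\qquad s^2=8Ek(X_1,X_2)^2,\qquad \tau=\tr(\mathsf K^4).
\]

\begin{lemma}
Uniformly in $P$ and $p$, with probability tending to one as $n\to\infty$, the three quantities
\[
\max_i\Big|\frac1{n-1}\sum_kM_{ik}-a(X_i)\Big|,\qquad|\hat s^2-s^2|,\qquad|n^{-4}\tr(M^4)-\tau|
\]
are at most $\eta/2$.
\end{lemma}
\proof Given $X_i$ and $X_k$, the entry $M_{ik}$ is a $U$-statistic with mean $k(X_i,X_k)$ and kernel bounded by $L$. Given $X_i$, the $i$th row mean is such a statistic with mean $a(X_i)$. By the inequality of Hoeffding (1963) and a union bound, all of these are within $\varepsilon=Ln^{-1/2}\log n$ of their conditional means, with probability tending to one.

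Replacing each off-diagonal $M_{ik}$ by $k(X_i,X_k)$ then changes $\hat s^2$ and $n^{-4}\tr(M^4)$ by $O(L^3\varepsilon)$. Up to $O(L^4/n)$, the results are $U$-statistics with kernels of size $O(L^4)$ and means $s^2$ and $\tau$. All errors are therefore $O_p(n^{-1/10}\log n)$, while $\eta\ge n^{-1/20}$.\qed

\begin{lemma}
For every $P$ we can write $T=\bar T+W+\mathcal R$, where
\[
E\mathcal R^2\le C\{n\,\var(a)+\var(r)+L^2/n\}.
\]
Along any sequence of laws with $Ea^2\to0$, $\tau\to0$ and $\liminf s>0$, we have $W/s\cd N(0,1)$.
\end{lemma}
\proof The statistic $2T/n$ is a $U$-statistic of order four. Its first two Hoeffding projections are $a-Ea$ and $(2\bar k+\bar r)/3$, where a bar denotes centering in both arguments. Take $W=4(n-1)^{-1}\sum_{i<j}\bar k(X_i,X_j)$. The other terms of the Hoeffding decomposition give the bound on $\mathcal R$.

We have $\var(W)=8nE\bar k^2/(n-1)$ and $8E\bar k^2=s^2+O(Ea^2)$. By Theorem 1 of Hall (1984), $W$ is asymptotically normal if
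\[
\{\tr(\bar{\mathsf K}^4)+n^{-1}E\bar k^4\}/(E\bar k^2)^2\to0,
\]
where $\bar{\mathsf K}$ is the operator with kernel $\bar k$. (To let $P$ vary, write $X_i$ as a function of a uniform variable.) Since $\bar{\mathsf K}$ is a compression of $\mathsf K$, we have $\tr(\bar{\mathsf K}^4)\le\tau$. Also $n^{-1}E\bar k^4=O(L^4/n)\to0$.\qed

\begin{lemma}
Let $\rho=e^{2c/n}$. Let $\Lambda_c$ be the $p\times p$ diagonal matrix of trace $p$ whose first $\lfloor p/\rho\rfloor$ entries equal $\rho$ and which has at most one further nonzero entry. If $0\preceq\Xi\preceq\rho I_p/p$ and $\tr\,\Xi\le1$, then
\[
\frac n2\{p\,\tr(\Xi^2)-1\}\le\frac n{2p}\tr(\Lambda_c-I_p)^2=g_{p/n}(c)+O(1/n),
\]
uniformly in $p$ and in bounded $c\ge0$.
\end{lemma}
\proof Among vectors in $[0,\rho]^p$ with sum at most $p$, the diagonal of $\Lambda_c$ has the largest sum of squares. With $x=p-p/\rho$ we have $\tr(\Lambda_c^2)=\rho^2\{p-2x+\psi(x)\}$ and $\rho(1-x/p)=1$. So the middle expression equals $n\rho^2\{\psi(x)-x^2/p\}/(2p)$. Finally $x=(2cp/n)\{1+O(1/n)\}$, $\psi(x)\le x$, and $\psi$ is $2$-Lipschitz.\qed

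\begin{lemma}
Assume (E) or (F), let $n,p\to\infty$, and suppose that $\delta=\tr(D^2)/p$ is bounded. Then every moment of $h$ is bounded, $\omega\le C(p^{-1}+\delta)$, and
\[
(n\Delta)^{1/2}=\{1+o(1)\}(n\delta)^{1/2}+o(1).
\]
\end{lemma}
\proof Scale $\Gamma$ so that $\Gamma\Gamma^T=\Lambda$. We can write $V_1=U(\Gamma y)$ with $Eyy^T=I$, as follows. In (E), take $y$ uniform on the sphere of radius $\sqrt p$. In (F), put $Y=(Z_1-Z_2)/\sqrt2$, and take $y=\sqrt p\,U(Y)$ if $m=p$ and $y=Y$ otherwise. In all cases, for every $K$ and every symmetric $A$,
\begin{align}\label{quad}
\|y^TAy-\tr A\|_K\le C_K\|A\|_F .
\end{align}
For vectors with independent standardized coordinates this is Lemma B.26 of Bai and Silverstein (2010). For $y=\sqrt p\,U(Y)$, which covers (E) by taking $Y$ normal, we may assume $\tr A=0$. Then $|y^TAy|\le2|Y^TAY|$ when $\|Y\|^2\ge p/2$. The opposite event has probability $O(p^{-K})$ for every $K$, and on it $|y^TAy|\le p\|A\|_F$.

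Let $Q=\|\Gamma y\|^2/p$. By (\ref{quad}), $\|Q-1\|_K=O(p^{-1/2})$, so $\Pr(Q<1/2)=O(p^{-K})$ for every $K$. When $\|y\|^2=p$ we may apply (\ref{quad}) to $\Gamma^T\Gamma-I_p$, which gives the better bound $\|Q-1\|_2\le C(\delta/p)^{1/2}$.

Take two independent copies $y_1,y_2$. If both have $Q\ge1/2$, then $h\le4(y_1^T\Gamma^T\Gamma y_2)^2/p$. Two applications of (\ref{quad}) bound the $L^K$ norm of this by $C_K\tr(\Lambda^2)/p$. Otherwise we use $h\le p$. This bounds the moments of $h$.

For traceless $B$ with $\|B\|_F=1$, we have $V_1^TBV_1=y^T\Gamma^TB\Gamma y/(pQ)$, with $|\tr(\Gamma^TB\Gamma)|\le\|D\|_F$ and $\|\Gamma^TB\Gamma\|_F\le1+\|D\|_F$. Hence $E(V_1^TBV_1)^2\le C(1+\|D\|_F^2)/p^2$, which is the bound on $\omega$.

The matrix $\Lambda/p-\Xi=E\{(Q-1)V_1V_1^T\}$ is traceless, so by duality
\[
|\sqrt\delta-\sqrt\Delta|\le\sqrt p\,\|\Lambda/p-\Xi\|_F\le\sqrt\omega\,\|Q-1\|_2 .
\]
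The right side is $O\{(\delta/p)^{1/2}\}$ when $\|y\|^2=p$. In the remaining case it is $O\{(\delta/p)^{1/2}+p^{-1}\}$, and then $\sqrt n/p\to0$.\qed

The next lemma hides a nonspherical normal law inside the null hypothesis. Let $\mathcal P_2$ be the set of members of $\cP$ that are mixtures of two centered, possibly singular, normal laws.

\begin{lemma}
Let $c>0$, and let $\Lambda\succeq0$ have trace $p$ and $\|\Lambda\|_{\op}<e^{2c/n}$. Then every test $\phi$ satisfies $E_{N(0,\Lambda)}\phi\le e^c\sup_{P\in\mathcal P_2}E_P\phi$.
\end{lemma}
\proof The class $\mathcal P_2$ is rotation invariant, so take $\Lambda=\diag(\lambda_1\ge\cdots\ge\lambda_p)$. Let $G\sim N(0,I_p)$ and write $\Xi_\Lambda$ for the Kendall matrix of $N(0,\Lambda)$. It is diagonal, and for $\lambda_j>0$ its $j$th entry is $\lambda_jm_j$, where
\[
m_j=E\frac{G_j^2}{G^T\Lambda G}=\int_0^\infty(1+2t\lambda_j)^{-1}\prod_l(1+2t\lambda_l)^{-1/2}dt
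\]
(see D\"urre, Tyler and Vogel 2016). Thus $m_j\ge m_1$ and $\lambda_jm_j\le\lambda_1m_1$. From $\sum\lambda_jm_j=1$ we get $m_1\le1/p$, so $\Xi_\Lambda\preceq\lambda_1I_p/p$.

Put $\pi=e^{-c/n}$. The diagonal matrix $B=(I_p/p-\pi^2\Xi_\Lambda)/(1-\pi^2)$ is then positive definite with trace one. The convex function
\[
u\mapsto E\log\sum_je^{u_j}G_j^2-\sum_jB_{jj}u_j
\]
is at least $E\log G_1^2+\max_ju_j-\sum_jB_{jj}u_j$. It is therefore coercive on the hyperplane $\sum u_j=0$. At a minimizer, $A=\diag(e^{u_j})$ satisfies $\Xi_A=B$.

Let $P_t=\pi N(0,\Lambda)+(1-\pi)N(0,tA)$. As $t\to\infty$, the law of $U_{12}$ under $P_t$ converges weakly to the mixture of the laws of $U(\Lambda^{1/2}G)$ and $U(A^{1/2}G)$ with weights $\pi^2$ and $1-\pi^2$. This limit has second moment matrix $I_p/p$.

It remains to make the isotropy exact for finite $t$. On $\sum u_j=0$ consider the convex functions $F_t(u)=E_{P_t}\log\sum_je^{u_j}(U_{12})_j^2$. They converge locally uniformly to a strictly convex function with a critical point at $0$. So for large $t$, $F_t$ has a minimizer $u_t$, and $u_t\to0$. The gradient of $F_t$ at $u$ is the diagonal of the Kendall matrix of $\diag(e^{u_j/2})X$, and the off-diagonal entries vanish by sign symmetry. Hence $P_t$, rescaled using $u_t$, lies in $\mathcal P_2$.

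With probability $\pi^n=e^{-c}$, the whole sample comes from the first component of this law. That component converges to $N(0,\Lambda)$ in total variation as $t\to\infty$.\qed

In the last three lemmas $n,p\to\infty$, and $P^0_n$ is the law of a sample from $N(0,I_p)$. They use Theorem 3(i), whose proof does not depend on them; by subsequences, its first conclusion needs no limit for $p/n$. Call a sequence $Q_n$ of laws of the sample a \emph{shift of size $\mu$} if $T\cd N(\mu,1)$ under $Q_n$ and $\limsup\KL(Q_n\|P_n^0)\le\mu^2/2$. In particular $P_n^0$ is a shift of size $0$.

\begin{lemma}
Let $Q_n$ and $Q_n'$ be shifts of sizes $c$ and $\mu$, with $0\le c\le\mu$. If tests $\phi_n$ satisfy $\limsup E_{Q_n}\phi_n\le\alpha'$ for some $\alpha'\in(0,1)$, then $\limsup E_{Q_n'}\phi_n\le\Phi(\mu-c-z_{\alpha'})$.
\end{lemma}
\proof Any subsequence has a further one along which $(\phi_n,T)$ converges in law under $P_n^0$ to some $(\phi,G)$, with $G\sim N(0,1)$. Let $f(z)=E(\phi\mid G=z)$.

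Let $f_K(z)$ be $\mu z$ clipped to $[-K,K]$, and let $P_n^K$ have density proportional to $e^{f_K(T)}$ with respect to $P_n^0$. Then
\[
\limsup_n\KL(Q_n'\|P_n^K)\le\mu^2/2-Ef_K(G+\mu)+\log Ee^{f_K(G)},
\]
and the right side tends to $0$ as $K\to\infty$. Also $E_{P_n^K}\phi_n\to E\{f(G)e^{f_K(G)}\}/Ee^{f_K(G)}$. By Pinsker's inequality, $E_{Q_n'}\phi_n\to Ef(G+\mu)$. In the same way $E_{Q_n}\phi_n\to Ef(G+c)$. The Neyman--Pearson lemma, applied to $f$, gives the result.\qed

\begin{lemma}
Fix $\mu>0$ and let $\nu=\lceil np/(2\mu)\rceil$. Let $\Sigma^{-1}$ be Wishart with $\nu+p+1$ degrees of freedom and scale $I_p/\nu$, and put $D=p\Sigma/\tr\Sigma-I_p$. Then, in probability,
\[
n\,\tr(D^2)/(2p)\to\mu,\qquad\|D\|_{\op}\to0,\qquad(n/p)^{1/2}\|\Sigma-I_p-D\|_F\to0 .
\]
The law $Q_n$ of an $N(0,\Sigma)$ sample, averaged over $\Sigma$, is a shift of size $\mu$.
\end{lemma}
\proof Write $\Sigma^{-1}=(J/\nu)(I_p+B)$ with $J=\nu+p+1$. Standard Wishart estimates give
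\[
\|B\|_{\op}=O_p(n^{-1/2}),\qquad\tr B=O_p(n^{-1/2}),\qquad\|B\|_F^2=\{1+o_p(1)\}p^2/J .
\]
Hence $\|\Sigma-I_p+B\|_F=O_p(\sqrt p/n)$ and $\tr\Sigma/p=1+o_p(n^{-1/2})$. The three limits follow, and Theorem 3(i) gives $T\cd N(\mu,1)$ under $Q_n$.

We bound the divergence by the chain rule. By conjugacy, $X_{j+1}$ given $X_1,\ldots,X_j$ is multivariate $t$ with $\nu+j+2$ degrees of freedom and covariance matrix
\[
C_j=\Big(\nu I_p+\sum_{i\le j}X_iX_i^T\Big)\Big/(\nu+j).
\]
Its divergence from $N(0,I_p)$ is the sum of its divergence from $N(0,C_j)$ and $\KL\{N(0,C_j)\|N(0,I_p)\}$.

For the first term, let $Y$ have this $t$ law standardized to covariance $I_p$. The Gaussian logarithmic Sobolev inequality bounds the term by
\[
\frac12E\frac{\|Y\|^2(\|Y\|^2-p-2)^2}{(\nu+j+\|Y\|^2)^2}=O(p^2/\nu^2)=O(n^{-2}),
\]
because $\|Y\|^2-p$ has $L^4$ norm $O(\sqrt p)$.

Since $C_j\succeq\nu I_p/(\nu+n)$ and $n/\nu\to0$, the second term is at most $\{1+o(1)\}\|C_j-I_p\|_F^2/4$. Put $b=E\|X_1X_1^T-I_p\|_F^2=\{1+o(1)\}p^2$. From $E(X_2X_2^T\mid X_1)=C_1$ we get $E\langle X_1X_1^T-I_p,X_2X_2^T-I_p\rangle=b/(\nu+1)$. Therefore
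\[
E\|C_j-I_p\|_F^2=\frac{jb}{(\nu+1)(\nu+j)}\le\frac{jb}{\nu^2}.
\]
Summing over $j<n$ gives $\KL(Q_n\|P_n^0)\le\{1+o(1)\}n^2p^2/(8\nu^2)+O(1/n)\to\mu^2/2$.\qed

\begin{lemma}
Let $p/n\to\infty$ and $c>0$. Put $p'=\lfloor pe^{-2c/n}\rfloor+1$ and $\rho'=p/p'$. The law of an $N(0,\rho'\Pi)$ sample, averaged over a uniformly random orthogonal projection $\Pi$ of rank $p'$, is a shift of size $c$.
\end{lemma}
\proof Here $\mu_n=n(\rho'-1)/2\to c$, so Theorem 3(i) gives the limit of $T$. This law and $P_n^0$ are both rotation invariant. Their divergence therefore equals that of the two $n\times n$ Gram matrices, which are Wishart.

By the Bartlett decomposition it is a sum of two kinds of terms. There are $n(n-1)/2$ terms $\KL\{N(0,\rho')\|N(0,1)\}$, whose total tends to $c^2/2$. There are also the terms $\KL(\rho'\chi^2_{p'-i}\|\chi^2_{p-i})$ for $0\le i<n$. Put $y_i=\rho'(p'-i)/(p-i)=1+O(1/p)$. The second derivative of the log-gamma function is $x^{-1}+O(x^{-2})$, so the $i$th such term equals
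\[
\tfrac12(p-i)(y_i-1-\log y_i)+O\{(p-p')^2/p^2\}=O(p^{-1}+n^{-2}).
\]
Their total tends to zero.\qed

\medskip
\noindent{\bf Appendix B: Proofs of the theorems}
\medskip

\noindent{\bf Proof of Theorem 1.} Given $V_1,\ldots,V_q$, the $\xi_j$ are i.i.d.\ and at least $-1$. Their conditional mean is $(p/q)\sum_iV_i^T\Xi V_i-1$, which is at most zero on $\cP$. Lemma 1 gives (i).

For (ii), (\ref{omega}) gives
\begin{align}\label{split}
E\sum\xi_j=q\Delta,\qquad\var\Big(\sum\xi_j\Big)\le v+2q\sqrt v\,\Delta,\qquad E\sum\xi_j^2\le v+q\sqrt v\,\Delta .
\end{align}
Put $y=q\Delta/\sqrt v$. We may assume $y\ge32x$, as the bound is trivial otherwise. Since $v\ge1$, this gives $8x\le q\Delta/4$. Acceptance then requires $\sum\xi_j\le q\Delta/2$ or $\sum\xi_j^2\ge(q\Delta)^2/(1024x)$. By the Chebyshev and Markov inequalities this has probability at most $\{4(1+2y)+1024x(1+y)\}/y^2\le Cx/y$.\qed

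\noindent{\bf Proof of Theorem 2.} The test $\phi^S_{1/N}$ contributes at most $1/N$ to the size. Suppose that along some sequence of laws $P\in\cP$, the event $\{\mathcal E,\ T>t_\alpha(p/n,\hat s)\}$ has probability tending to $\beta>\alpha$.

\emph{Step 1: conditioning.} Let $S=\{x:|a(x)|\le2\eta\}$, and define $c_n$ by $P(S)^n=e^{-c_n}$. By Lemma 2, up to an event of vanishing probability, $\mathcal E$ implies that all $X_i$ lie in $S$. As $\beta>0$, the same lemma shows that eventually $\tau\le2\eta$ and $s^2\ge1/5$. We also get $\limsup c_n\le\log(1/\beta)$. Pass to a subsequence with $c_n\to c<\log(1/\alpha)$ and $p/n\to\gamma\in[0,\infty]$.

Given that all $X_i\in S$, the sample is i.i.d.\ from $P'=P(\cdot\mid S)$. Primes will denote quantities computed under $P'$. The total variation distance from $P'$ to $P$ is $O(1/n)$. So $a'$, $s'^2$ and $\tau'$ differ from $a$, $s^2$ and $\tau$ by $O(L^4/n)=o(\eta)$. In particular $|a'|\le3\eta$ on $S$, and Lemma 3 applies under $P'$:
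\[
T=\bar T'+W+\mathcal R,\qquad W/s'\cd N(0,1).
\]

\emph{Step 2: the mean.} The matrices $U_{12}U_{12}^T$ are positive semidefinite, so
\[
\Xi(P')\preceq P(S)^{-2}\,\Xi(P)\preceq\rho I_p/p,\qquad\rho=e^{2c_n/n}.
\]
Truncation can only lower the kernel. Hence Lemma 4 gives $\bar T'\le g_\gamma(c)+o(1)$.

\emph{Step 3: the remainder.} The same matrix inequality shows that $d(x,y)=\rho-1-r'(x,y)$ takes values in $[0,\rho]$. Its conditional mean given $x\in S$ is $\rho-1-a'(x)$, which lies in $[0,4\eta]$ for large $n$. Moreover $nE'd=n(\rho-1)-2\bar T'\le C(1+|\bar T'|)$. A variable in $[0,b]$ has variance at most $b$ times its mean, so
\[
n\,\var'(a')+\var'(r')\le(4\eta+\rho/n)\,nE'd=o(1+|\bar T'|).
\]
Thus $\mathcal R=o_p\{(1+|\bar T'|)^{1/2}\}$. Since $g_\gamma(c)\ge0$, this and Step 2 give $\bar T'+\mathcal R\le g_\gamma(c)+o_p(1)$, even if $\bar T'\to-\infty$.

\emph{Step 4: conclusion.} By (\ref{crit}), $T>t_\alpha(p/n,\hat s)$ implies $T>g_{p/n}(c)+\hat s\,z_{\alpha e^c}$. Under $P'$, Lemma 2 gives $\hat s/s'\to1$ in probability. So rejection implies $W/s'>z_{\alpha e^c}-o_p(1)$, and has probability at most $\alpha e^c+o(1)$ under $P'$. Therefore $\beta\le e^{-c}\alpha e^c=\alpha$, a contradiction.\qed

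\noindent{\bf Proof of Theorem 3.} Put $b_{ij}=R_i^2/(R_i^2+R_j^2)$. Since $Ew(R_1)=1/2$, we have $\kappa_n\ge1$. Next, $b_{12}b_{13}+b_{21}b_{23}+b_{31}b_{32}\le1$. Indeed, this is the probability that some player wins both games in a three-player tournament where $i$ beats $j$ independently with probability $b_{ij}$. Taking expectations gives $\kappa_n\le4/3$.

Scale $\Gamma$ so that $\Gamma\Gamma^T=\Lambda$, and put $\delta=\tr(D^2)/p$. By passing to subsequences, it suffices to treat the following two cases.

\emph{Case 1: $\mu_n\le\log^2N$.} Then $\delta\to0$. By Lemma 5, $\omega=O(N^{-1}\log^2N)$ and $\|(h-L)_+\|_2=O(n^{-10})$. The truncation is thus negligible: $E|T-n\tilde Q_K/2|\to0$ and $\bar T=\mu_n+o(1+\mu_n)$. By (\ref{omega}),
\[
nEa^2\le nEr^2=O(N^{-1}\log^4N)=o(\eta^2).
\]
Hence $\mathcal R\to0$ in probability and $\Pr\{\max_i|a(X_i)|>\eta/2\}\to0$. The operator $\mathsf K$ is the compression of the operator with kernel $H$ to functions of the first member of a pair. Its norm is therefore at most $\omega+O(n^{-10})$, and $\tau\le\|\mathsf K\|_{\op}^2s^2/8=o(\eta)$.

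To find $s$, put
\[
h^\circ=\frac{\{(X_1-X_2)^T(X_3-X_4)\}^2}{p(R_1^2+R_2^2)(R_3^2+R_4^2)},\qquad\zeta=p^{-1/2}Z_1^T\Gamma^T\Gamma Z_3 .
\]
Inequality (\ref{quad}) also holds for $Z$. It shows that $h^\circ$ has bounded moments, and that $\|X_1-X_2\|^2/\{p(R_1^2+R_2^2)\}\to1$ in probability, whatever the radii. So $h-h^\circ\to0$ in $L^2$. With $w_i=w(R_i)$ and $A_i=w_i\Gamma Z_iZ_i^T\Gamma^T+(1-w_i)\Lambda$,
\[
E(h^\circ\mid R_1,Z_1,R_3,Z_3)=p^{-1}\tr(A_1A_3)=1+w_1w_3(\zeta^2-1)+o_{L^2}(1).
\]
Here we used $\tr(\Lambda^2)/p\to1$ and $\tr(\Lambda^4)/p^2\to0$.

The same two limits show that $u=p^{-1/2}\Gamma^T\Gamma Z_3$ satisfies $\|u\|^2\to1$ in $L^2$ and $E\sum u_j^4\to0$. Now $E(\zeta^4\mid Z_3)$ equals $3\|u\|^4p/(p+2)$ in (E), and $3\|u\|^4+O(\sum u_j^4)$ in (F). Hence $E(\zeta^2-1)^2\to2$ and
\[
s^2=16(Ew_1^2)^2+o(1)=\kappa_n^2+o(1).
\]

Lemmas 2 and 3 now give $\Pr(\mathcal E)\to1$, $\hat s-\kappa_n\to0$ in probability, and $(T-\bar T)/\kappa_n\cd N(0,1)$. If $\mu_n$ is bounded, then $\sum\xi_j=O_p(1)$ by (\ref{split}), so $E\phi^S_{1/N}\to0$. This proves (i), and also (ii) in this case.

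\emph{Case 2: $\mu_n>\log^2N$.} By Theorem 1(ii) it suffices to show that $n\Delta/(\sqrt v\log N)\to\infty$. If $\delta$ is bounded, this follows from Lemma 5.

If $\delta\to\infty$ we are in model (E), and $V_1$ has the law of $U(\Lambda^{1/2}G)$ with $G\sim N(0,I_p)$. Take $\Lambda=\diag(\lambda_j)$. By the Cauchy--Schwarz inequality,
\[
\Xi_{jj}\ge\frac{\lambda_j}{E(G_j^2\,G^T\Lambda G)}=\frac{\lambda_j}{p+2\lambda_j}\ge\frac{\lambda_j}{3p},
\]
so $1+\Delta\ge(1+\delta)/9$.

We claim that $v\le C(1+\delta)^2$. If $\|\Lambda\|_{\op}>p/100$, this follows from $v\le p^2$. Otherwise $Q=G^T\Lambda G/p$ satisfies $Ee^{-tQ}\le(1+t/50)^{-50}$ for $t\ge0$, so $EQ^{-4}\le C$. With an independent copy $G'$ of $G$,
\[
v\le p^{-2}\{E(G^T\Lambda G')^8\}^{1/2}EQ^{-4}\le C(1+\delta)^2 .
\]
Thus $\Delta/\sqrt v$ is bounded away from zero, and $n/\log N\to\infty$ finishes the proof.\qed

\noindent{\bf Proof of Theorem 4.} \emph{Attainment.} Normal laws satisfy (E) with $\kappa_n\to1$. Any sequence in $\cG(\mu)$ has a subsequence along which $\mu_n$ converges in $[\mu,\infty]$. By Theorem 3, $\inf_{\cG(\mu)}E\phi_\alpha\to\Phi\{\mu-t_\alpha(\gamma)\}$. By Theorem 2, multiplying $\phi_\alpha$ by a constant that tends to one gives a test of level $\alpha$ over $\cP$.

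\emph{Upper bound.} Let $\phi_n$ have level $\alpha$ over $\mathcal P_2$. Put $c=c^*$ and $\Lambda^0=(1-n^{-2})\Lambda_c+n^{-2}I_p$, with $\Lambda_c$ as in Lemma 4. This matrix is positive definite with trace $p$, and
\[
n\,\tr(\Lambda^0-I_p)^2/(2p)\to g_\gamma(c).
\]
Its leading block of size $p'=\lfloor pe^{-2c/n}\rfloor$ is $\lambda I_{p'}$, where $\lambda\to1$ and $p'/p\to1$. We have $E_{N(0,\Lambda^0)}\phi_n\le\alpha e^c$. This follows from Lemma 6 if $c>0$, and from $\Lambda^0=I_p$ if $c=0$.

Fix $\mu'>\mu-g_\gamma(c)$. Replace the leading block by $\lambda\Sigma$, where $\Sigma$ is drawn as in Lemma 8 with dimension $p'$ and parameter $\mu'$. Let $D'$ be the traceless matrix of that lemma. The shape matrix of the new law is within $o_p\{(p/n)^{1/2}\}$ of $\Lambda^0+\lambda\,\diag(D',0)$ in Frobenius norm. Since $\diag(D',0)$ is orthogonal to $\Lambda^0-I_p$, the new law has $\mu_n\to g_\gamma(c)+\mu'>\mu$ in probability. So it belongs to $\cG(\mu)$ with probability tending to one.

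The last $p-p'$ coordinates are independent of the others, and their law has not changed. Integrate them out of $\phi_n$ and divide the other coordinates by $\sqrt\lambda$. This gives a test of $N(0,I_{p'})$ with level $\alpha e^c$. By Lemmas 7 and 8,
\[
\limsup\inf_{\cG(\mu)}E\phi_n\le\Phi(\mu'-z_{\alpha e^c}).
\]
Let $\mu'\downarrow\mu-g_\gamma(c)$. As $g_\gamma(c)+z_{\alpha e^c}=t_\alpha(\gamma)$, this is the required bound.

\emph{Normal null.} If the level is required only at spherical normal laws, the argument with $c=0$ gives the upper bound $\Phi(\mu-z_\alpha)$. By the proof of Theorem 3, the test $\max[\mathbf 1\{T>z_\alpha\},\phi^S_{1/N}]$ attains it, after multiplication by a constant tending to one.\qed

\medskip
\noindent{\bf Appendix C: Proof of the corollary}
\medskip

(i) The function $c\mapsto z_\alpha-z_{\alpha e^c}$ is increasing, vanishes at $0$ and has a positive derivative there. So $\gamma_\alpha>0$. If $\gamma\le\gamma_\alpha$, then $g_\gamma(c)\le2\gamma c^2\le z_\alpha-z_{\alpha e^c}$ for all $c$. Hence $c^*=0$ and $t_\alpha(\gamma)=z_\alpha$, and Theorem 4 applies to every $\mu>0$.

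(ii) With $z=z_{\alpha e^c}$ we have $c+z=\log(1/\alpha)+z+\log\{1-\Phi(z)\}$. This is strictly concave in $z$, with its maximum at $z_*$. Thus $c^*=\log(\alpha_*/\alpha)$ and $t_\alpha(\infty)=z_*+c^*$.

For $\mu\ge c^*$, the test $\phi_\alpha$ attains the stated power. For $\mu<c^*$, put $\alpha'=\alpha_*e^{-\mu}>\alpha$ and use $(\alpha/\alpha')\phi_{\alpha'}$. It has asymptotic level $\alpha$. Since $t_{\alpha'}(\infty)=z_*+\mu$, its minimum power tends to $(\alpha/\alpha')\alpha_*=\alpha e^\mu$.

For the upper bound put $c=\min(\mu,c^*)$, and let $\phi_n$ have level $\alpha$ over $\cP$. Let $Q_n$ be the shift of Lemma 9, or $P_n^0$ if $c=0$. As $\rho'<e^{2c/n}$, Lemma 6 gives $E_{Q_n}\phi_n\le\alpha e^c$. Let $Q_n'$ be the shift of Lemma 8 with size $\mu'>\mu$. With probability tending to one, its normal component lies in $\cG(\mu)$ and has $\|D\|_{\op}\le\epsilon$. By Lemma 7, the minimum power over such laws is at most $\Phi(\mu'-c-z_{\alpha e^c})+o(1)$. Letting $\mu'\downarrow\mu$ gives both expressions.\qed

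\bigskip
\noindent{\bf References}

\begin{description}
\item {\sc Bahadur, R. R.} and {\sc Savage, L. J.} (1956). The nonexistence of certain statistical procedures in nonparametric problems. {\it Ann. Math. Statist.} {\bf 27}, 1115--1122.
\item {\sc Bai, Z.} and {\sc Saranadasa, H.} (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} {\bf 6}, 311--329.
\item {\sc Bai, Z.} and {\sc Silverstein, J. W.} (2010). {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, New York.
\item {\sc Cai, T. T.} and {\sc Ma, Z.} (2013). Optimal hypothesis testing for high dimensional covariance matrices. {\it Bernoulli} {\bf 19}, 2359--2388.
\item {\sc Chen, S. X., Zhang, L. X.} and {\sc Zhong, P. S.} (2010). Tests for high-dimensional covariance matrices. {\it J. Am. Statist. Assoc.} {\bf 105}, 810--819.
\item {\sc D\"umbgen, L.} (1998). On Tyler's M-functional of scatter in high dimension. {\it Ann. Inst. Statist. Math.} {\bf 50}, 471--491.
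\item {\sc D\"urre, A., Tyler, D. E.} and {\sc Vogel, D.} (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. {\it Statist. Probab. Lett.} {\bf 111}, 80--85.
\item {\sc Fan, J., Liao, Y.} and {\sc Yao, J.} (2015). Power enhancement in high-dimensional cross-sectional tests. {\it Econometrica} {\bf 83}, 1497--1541.
\item {\sc Feng, L.} (2015). High dimensional rank tests for sphericity. arXiv:1502.04558.
\item {\sc Feng, L.} (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
\item {\sc Hall, P.} (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. {\it J. Multivar. Anal.} {\bf 14}, 1--16.
\item {\sc Hallin, M.} and {\sc Paindaveine, D.} (2006). Semiparametrically efficient rank-based inference for shape I. Optimal rank-based tests for sphericity. {\it Ann. Statist.} {\bf 34}, 2707--2756.
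\item {\sc Hansen, P. R., Ploberger, W.} and {\sc Tong, C.} (2026). Local optimality and rigidity of Frobenius tests for dense high-dimensional covariance alternatives. arXiv:2609.27200.
\item {\sc Hoeffding, W.} (1963). Probability inequalities for sums of bounded random variables. {\it J. Am. Statist. Assoc.} {\bf 58}, 13--30.
\item {\sc Hu, J., Li, W., Liu, Z.} and {\sc Zhou, W.} (2019). High-dimensional covariance matrices in elliptical distributions with application to spherical test. {\it Ann. Statist.} {\bf 47}, 527--555.
\item {\sc John, S.} (1971). Some optimal multivariate tests. {\it Biometrika} {\bf 58}, 123--127.
\item {\sc Kim, I.} and {\sc Ramdas, A.} (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} {\bf 30}, 683--711.
\item {\sc Ledoit, O.} and {\sc Wolf, M.} (2002). Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size. {\it Ann. Statist.} {\bf 30}, 1081--1102.
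\item {\sc LeMinh, T.} (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.
\item {\sc Paindaveine, D.} and {\sc Verdebout, T.} (2016). On high-dimensional sign tests. {\it Bernoulli} {\bf 22}, 1745--1769.
\item {\sc Shao, Q.-M.} (1997). Self-normalized large deviations. {\it Ann. Probab.} {\bf 25}, 285--328.
\item {\sc Sirki\"a, S., Taskinen, S., Oja, H.} and {\sc Tyler, D. E.} (2009). Tests and estimates of shape based on spatial signs and ranks. {\it J. Nonparametr. Statist.} {\bf 21}, 155--176.
\item {\sc Tyler, D. E.} (1987). A distribution-free M-estimator of multivariate scatter. {\it Ann. Statist.} {\bf 15}, 234--251.
\item {\sc Wang, Q.} and {\sc Yao, J.} (2013). On the sphericity test with large-dimensional observations. {\it Electron. J. Statist.} {\bf 7}, 2164--2192.
\item {\sc Zhu, Y.} and {\sc Duchi, J. C.} (2026). Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
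\item {\sc Zou, C., Peng, L., Feng, L.} and {\sc Wang, Z.} (2014). Multivariate sign-based high-dimensional tests for sphericity. {\it Biometrika} {\bf 101}, 229--236.
\end{description}

\end{document}
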